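# Differentially Private Learning from Gaussian Data at the Price of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples differential privacy costs in sparse regression and in every other statistical problem with Gaussian data. Take any estimator that uses $m$ samples from a centered Gaussian with unknown covariance, and whose output has mutual information at most $b$ with its sample. We construct an $(\epsilon,\delta)$-differentially private algorithm that reproduces its output law, within any fixed total variation distance, from $m+\widetilde O((b+1)/\epsilon^2)$ samples. The hidden factors are logarithmic in the sample size and in $1/\delta$, and do not involve the dimension or the covariance.

This yields a characterization. For every Gaussian problem with a finite answer set $\mathcal O$, and for $\epsilon\le1$ and $\delta\le\epsilon^2/\log|\mathcal O|$, the private sample complexity is the minimum of $m+b/\epsilon^2$ over accurate non-private estimators. The equality holds up to logarithmic factors, an additive $\widetilde O(\epsilon^{-2})$, and a small fixed change in the failure probability. In sparse linear regression with any centered Gaussian design, every test and every reliable support selector can be made private with $\widetilde O(\epsilon^{-2})$ extra samples. An unknown mean costs a further constant factor. Privacy holds on all inputs, accuracy requires Gaussian data, and the algorithm is not computationally efficient.

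## 1 Introduction

A basic model of high-dimensional statistics is

$$y_i=\langle \mathbf x_i,\boldsymbol\theta^*\rangle+\xi_i,\qquad \mathbf x_i\sim N(0,\boldsymbol\Sigma),\quad \xi_i\sim N(0,\nu^2), \tag{1.1}$$

where all $\mathbf x_i$ and $\xi_i$ are independent, and $\boldsymbol\theta^*\in\mathbb R^d$ is sparse or lies in some other constraint set. One may want to estimate $\boldsymbol\theta^*$, select its support, or test a hypothesis about it. When each record $\mathbf z_i=(\mathbf x_i,y_i)$ describes a person, the answer should also be private.

**Definition 1.1** (Differential privacy [Dwork *et al.*, 2006])**.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ by replacing one record.

Wang and Gu [2019] proposed DP-IGHT, which adds Gaussian noise to the gradient and then thresholds. Their aim was a privacy cost governed by the sparsity and not by the dimension. Their noise scales with a bound $K$ on $\|\mathbf x_i\|_2$. However, a lower sparse eigenvalue $\mu$ forces $K^2\ge\mu d$, as one sees from the trace of the Hessian. Later work removed this dependence for several tasks, mostly with a separate algorithm and lower bound for each.

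We ask which quantity determines the cost of privacy for an arbitrary constraint set, design covariance and loss. For Gaussian data the answer is mutual information. Our contributions are as follows.

- **A conversion with additive cost.** For centered Gaussian records, any estimator that uses $m$ samples and reveals $b$ nats about them can be simulated privately from $m+\widetilde O((b+1)/\epsilon^2)$ samples (Theorem 5.2). The estimator need not have bounded sensitivity or be robust.
- **A characterization.** For finite answer sets and small $\delta$, this conversion is optimal for every Gaussian problem, up to logarithmic factors and an additive $\widetilde O(\epsilon^{-2})$ (Theorem 5.5). So when $n\ge\epsilon^{-2}$, worst-case privacy costs essentially the same as revealing $\epsilon^2$ nats per sample on average.
- **An explicit bound.** If the estimator has at most $e^b$ likely answers under each distribution, with $b\ge1$, the extra cost is also at most $\widetilde O(\sqrt{b(m+b)}/\epsilon)$ (Theorem 5.7). We apply this to sparse linear regression, and to sparse logistic regression with Gaussian classes.

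These results concern sample complexity only. Unlike DP-IGHT, our algorithm does not run in polynomial time.

**Notation.** Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/3]$, $\eta\in(0,1/2]$ and $n\ge3$. Logarithms are natural and $C$ is a universal constant. The notation $\widetilde O$ treats the tolerance $\eta$ as fixed and hides powers of $\log n$ and $\log(1/\delta)$. A dataset is a matrix $\mathbf Z$ with rows in $\mathbb R^p$, and $\mathbf Z_{-J}$ omits the rows in $J$. We write $P_{\boldsymbol\Gamma}=N(0,\boldsymbol\Gamma)$, where $\boldsymbol\Gamma$ may be singular. The uniform law on $t\times u$ matrices with orthonormal rows is $\mathrm{St}(t,u)$. The uniform law on subspaces of a given dimension is $\sigma$.

## 2 Related Work

Near-optimal private rates for sparse regression are due to Cai *et al.* [2021; 2023] and, under pure privacy, to Asi *et al.* [2023]. Recent work treats support recovery [Gu and Cai, 2026] and signal detection [Hung, 2026]. For testing whether the mean of a spherical Gaussian is zero, Narayanan [2022] showed that privacy is nearly free once $\epsilon\gtrsim n^{-1/2}$. Our results extend this phenomenon to every Gaussian testing problem.

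Several generic conversions are known (Table 1). Subsample-and-aggregate [Nissim *et al.*, 2007; Thakurta and Smith, 2013] and the reduction from replicability [Ghazi *et al.*, 2021; Bun *et al.*, 2023] multiply the sample size. Smith [2011] avoids this loss for asymptotically normal estimators that remain nearly unbiased on small blocks. The conversions of Hopkins *et al.* [2023] and Asi *et al.* [2023] start from a robust estimator.

| Conversion | Requirement on the estimator | Samples | Data |
|---|---|---|---|
| Subsample-and-aggregate | one dominant answer | $O(m\log(1/\delta)/\epsilon)$ | i.i.d. |
| From replicability | replicable | $O(m\log(1/\delta)/\epsilon)$ | i.i.d. |
| From robustness | tolerates corruptions | that of the robust estimator | general |
| This paper | reveals at most $b$ nats | $m+\widetilde O((b+1)/\epsilon^2)$ | centered Gaussian |

Table 1: Generic ways to privatize an estimator that uses $m$ samples, at constant failure probability.

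It is known that privacy limits information [McGregor *et al.*, 2010; Bun and Steinke, 2016; Rogers *et al.*, 2016]. Theorem 5.4 is a version of this fact, proved here for completeness. The new direction is the reverse one. Cuff and Yu [2016] relate privacy to conditional mutual information maximized over all input distributions, whereas we constrain information only under the model. Moran *et al.* [2023] prove qualitative equivalences between such stability notions in PAC learning.

We borrow four techniques. Random mixing of records appears in Zhou *et al.* [2009] and Blocki *et al.* [2012]. Correlated sampling is used for privacy by Ghazi *et al.* [2021] and Bun *et al.* [2023]. Our last step is a stability test [Dwork and Lei, 2009] in the deletion form of Kohli and Laskowski [2023]. Comparing entropies by integrating Fisher information is standard in entropic central limit theorems [Artstein *et al.*, 2004]. The main new ingredients are Lemmas A.1 and A.2.

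## 3 Preliminaries

The answer set $\mathcal O$ is countable. Real-valued estimators are covered by rounding, which preserves privacy and cannot increase information. An estimator $\mathcal A$ on $m$ samples is a measurable kernel $a(o\mid\mathbf Z)$, the probability of answering $o$ on $\mathbf Z\in\mathbb R^{m\times p}$.

**Definition 3.1** (Leakage)**.** Let $Q$ be the joint law of $\mathbf Z\sim P^m$ and $\mathcal A(\mathbf Z)$. The estimator is *$(b,\zeta)$-leaking at $P$* if there are a law $\widetilde Q$ and a distribution $\pi$ on $\mathcal O$ such that

$$\mathrm{TV}(Q,\widetilde Q)\le\zeta,\qquad \mathrm{KL}(\widetilde Q\,\|\,P^m\otimes\pi)\le b.$$

For $\zeta=0$ this says exactly that $I(\mathbf Z;\mathcal A(\mathbf Z))\le b$. Both $\widetilde Q$ and $\pi$ may depend on $P$, so information about the parameter is free. For example, a selector that finds the true support with probability $1-\zeta$ is $(0,\zeta)$-leaking.

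**Definition 3.2** (Rotational average)**.** For $t\ge m$ and $\mathbf Y\in\mathbb R^{t\times p}$, let

$$a_t(o\mid\mathbf Y)=\mathbb E_{\mathbf R\sim\mathrm{St}(m,t)}\,a(o\mid\mathbf R\mathbf Y).$$

The kernel $a_t$ is unchanged when $\mathbf Y$ is multiplied on the left by an orthogonal matrix. For $u\ge t$ it satisfies

$$a_u(o\mid\mathbf Z)=\mathbb E_{\mathbf R\sim\mathrm{St}(t,u)}\,a_t(o\mid\mathbf R\mathbf Z). \tag{3.1}$$

If $\mathbf Y\sim P_{\boldsymbol\Gamma}^t$, then $\mathbf R\mathbf Y\sim P_{\boldsymbol\Gamma}^m$. Hence on centered Gaussian data every $a_t$ has the same output law as $\mathcal A$.

**Lemma 3.3** (Correlated sampling)**.** Let $\omega=(\omega_o)_{o\in\mathcal O}$ be independent standard exponential variables. For a distribution $\pi$ on $\mathcal O$, let $c_\omega(\pi)$ be the unique minimizer of $\omega_o/\pi(o)$, or $\bot$ if there is none. Then $c_\omega(\pi)\sim\pi$, and

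$$\mathbb P[c_\omega(\pi)\ne c_\omega(\pi')]\le2\,\mathrm{TV}(\pi,\pi').$$

This is standard. Both samples equal $o$ with probability at least $\min\{\pi(o),\pi'(o)\}/\sum_{o'}\max\{\pi(o'),\pi'(o')\}$, and these bounds sum to $(1-\mathrm{TV})/(1+\mathrm{TV})$.

## 4 Algorithmic Framework

Set

$$h=\Big\lceil\frac{\log(1/\delta)}{\epsilon}\Big\rceil,\quad k=4h+1,\quad \Lambda=\lceil k\log n+\log(1/\eta)\rceil,\quad q=2000\Lambda^2. \tag{4.1}$$

Thus $\Lambda=\widetilde O(1/\epsilon)$ and $q=\widetilde O(1/\epsilon^2)$. Call a pair of positive integers $t<u\le n$ *admissible* if

$$\frac1t-\frac1u\ge\frac q{u^2},\qquad\text{equivalently}\qquad u(u-t)\ge qt. \tag{4.2}$$

An admissible pair has $u\ge\sqrt q\ge44k$ and $u-t\ge\min\{u,q\}/2\ge k$.

**Algorithm 1** Rotate, Round and Release

**Input:** data $\mathbf Z\in\mathbb R^{n\times p}$, estimator $a$ on $m$ samples, and levels $m\le t_0<\dots<t_B\le n$ with consecutive pairs admissible.

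1. Draw $j$ uniformly from $[B]$. Set $t=t_{j-1}$ and $u=t_j$, and keep the first $u$ rows of $\mathbf Z$.
2. Draw $\omega$ as in Lemma 3.3. Define $f(\mathbf Y)=c_\omega(a_t(\cdot\mid\mathbf Y))$.
3. For each $J\subseteq[u]$ with $|J|=k$, let $v(J)$ be the answer $o$ with $\mathbb P_{\mathbf R\sim\mathrm{St}(t,u-k)}[f(\mathbf R\mathbf Z_{-J})=o]>1/2$. If there is none, let $v(J)=\bot$.
4. Find a smallest $J_0$, with $|J_0|\le k$, such that $v$ is constant on $\{J\supseteq J_0:|J|=k\}$. Let $D=|J_0|$ and let $\widehat o$ be that constant.
5. Draw $\tau\in\{0,\dots,2h\}$ with probabilities proportional to $e^{-\epsilon|\tau-h|}$.

**Output:** $\widehat o$ if $D\le\tau$, and $\bot$ otherwise.

Like DP-IGHT, the algorithm perturbs and then rounds. The perturbation is a random projection to $t$ rows. It adds variance of order $1/t-1/u$ to each normalized second moment. By (4.2), a standard deviation of $\widetilde O(1/(u\epsilon))$ is enough, with no factor for the norm of a record.

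The analysis has two parts. First, an estimator that reveals $b$ nats loses on average at most $b/B$ nats between consecutive levels. So at a random level, the rounded answer $f$ is usually unaffected by the projection. Second, an answer that survives a random projection also survives the deletion of *every* set of $k$ records, with high probability. On that event $D=0$ and the answer is released.

## 5 Main Results

All proofs are in the appendices.

### 5.1 Results for Generic Model

We begin with privacy, which needs no assumption on the data or the estimator.

**Theorem 5.1.** Algorithm 1 is $(\epsilon,\delta)$-DP.

The next theorem is the utility guarantee.

**Theorem 5.2.** Let $\mathcal A$ be an estimator on $m$ samples, let $b\ge0$, and put $B=\max\{1,\lceil32b/\eta^2\rceil\}$. Suppose that one of the following holds.

1. $n\ge m+Bq$, and the levels are $t_j=m+jq$.
2. $B=1$ and $n\ge m+\sqrt{qm}$, and the levels are $t_0=m$, $t_1=n$.

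Then at every $P_{\boldsymbol\Gamma}$ at which $\mathcal A$ is $(b,\zeta)$-leaking, the output law of Algorithm 1 on $P_{\boldsymbol\Gamma}^n$ is within total variation distance $16\zeta+2\eta$ of the output law of $\mathcal A$ on $P_{\boldsymbol\Gamma}^m$.

**Remark 5.3.** A distributional assumption is necessary. A one-bit test separates $\mathrm{Bernoulli}(\rho)$ from $\mathrm{Bernoulli}(0)$ with $m=O(1/\rho)$ samples. The two output laws of a private test on $n$ samples are within $n\rho(e^\epsilon-1+\delta)$ in total variation. For $\delta\le\epsilon$ a private test therefore needs $\Omega(m/\epsilon)$ samples, however large $m$ is.

The converse holds for all i.i.d. data.

**Theorem 5.4.** An $(\epsilon,\delta)$-DP algorithm $\mathcal M$ on $n$ samples is $(n\epsilon^2/2,\,2n\delta)$-leaking at every $P$. If $\mathcal O$ is finite, then also

$$I(\mathbf Z;\mathcal M(\mathbf Z))\le n\epsilon^2/2+2n\delta\log|\mathcal O|+2 .$$

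A *Gaussian problem* consists of a family of covariance matrices $\boldsymbol\Gamma$, a finite set $\mathcal O$, and a set of acceptable answers for each $\boldsymbol\Gamma$. An estimator is *$\gamma$-accurate* if, under each $P_{\boldsymbol\Gamma}$ in the family, its answer is acceptable with probability at least $1-\gamma$.

Let $n_{\epsilon,\delta}(\gamma)$ be the least sample size of a $\gamma$-accurate $(\epsilon,\delta)$-DP algorithm. Define

$$N_\epsilon(\gamma)=\inf\Big\{m+\frac{1+\sup_{\boldsymbol\Gamma}I_{\boldsymbol\Gamma}(\mathbf Z;\mathcal A(\mathbf Z))}{\epsilon^2}\Big\},$$

where the infimum is over all $m$ and all $\gamma$-accurate estimators $\mathcal A$ on $m$ samples, private or not.

**Theorem 5.5** (Characterization)**.** For every Gaussian problem, with $N=N_\epsilon(\gamma)$,

$$n_{\epsilon,\delta}(\gamma+2\eta)\le \frac{CN}{\eta^{2}}\,\log^2\frac1\delta\,\log^2\frac{N}{\eta\delta}.$$

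If $\delta\log|\mathcal O|\le\epsilon^2$, then

$$n_{\epsilon,\delta}(\gamma)\ge \frac N4-\frac1{\epsilon^{2}}.$$

**Remark 5.6.** Up to the losses displayed, the single constraint $I(\mathbf Z;\mathcal M(\mathbf Z))=O(n\epsilon^2+1)$ implies every lower bound for approximate privacy in a Gaussian model. On the algorithmic side, it suffices to control an average over typical datasets. Protection of all datasets then follows.

The next theorem requires no computation of mutual information.

**Theorem 5.7.** Let $\mathcal A$ be an estimator on $m$ samples, let $b\ge1$, and suppose that

$$n\ge m+C\min\Big\{\frac{b\Lambda^2}{\eta^2},\ \frac{\Lambda\sqrt{b(m+b)}}{\eta}\Big\}. \tag{5.1}$$

There is an $(\epsilon,\delta)$-DP algorithm on $n$ samples with the following property. Suppose that under $P_{\boldsymbol\Gamma}$ some list of at most $e^b$ answers contains the output of $\mathcal A$ with probability at least $1-\zeta$. Then the two output laws under $P_{\boldsymbol\Gamma}$ are within $16\zeta+2\eta$ in total variation. The list may depend on $\boldsymbol\Gamma$ and need not be known.

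An unknown mean changes only the constants.

**Proposition 5.8.** For records from $N(\boldsymbol\mu,\boldsymbol\Gamma)$, the conclusions of Theorems 5.2 and 5.7 hold with error $16\zeta+20\eta$, for an $(\epsilon,\delta)$-DP algorithm that uses $4n$ samples. Here $n$ must satisfy the conditions of those theorems with $2m+\lceil11\log(1/\eta)\rceil$ in place of $m$ and $b+1$ in place of $b$. Theorem 5.5 also holds for families with unknown means.

**Remark 5.9.** Estimating a spherical Gaussian mean in $\mathbb R^d$ to error $\alpha\le1$ has $m\asymp d/\alpha^2$ and $b\asymp d$. The second term in (5.1) is then $\widetilde O(d/(\alpha\epsilon))$. This matches the lower bound of Kamath *et al.* [2019] up to logarithmic factors.

### 5.2 Implications for Specific Examples

#### Sparse Linear Regression

Under (1.1) the records are centered Gaussian vectors. No condition on $\boldsymbol\Sigma$, $\nu$ or $\boldsymbol\theta^*$ is needed below beyond what the non-private procedure itself needs.

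**Corollary 5.10.** Consider any procedure on $m$ samples from (1.1). Fix known numbers $r>0$ and $\lambda\in(0,1]$. In each case below, if $n$ satisfies (5.1) with the stated $b$, there is an $(\epsilon,\delta)$-DP procedure on $n$ samples with the stated guarantee. The guarantee holds at every parameter at which the premise holds.

1. **Estimation.** Suppose the output is $s$-sparse and within $\ell_2$ distance $r$ of $\boldsymbol\theta^*$ with probability at least $1-\zeta$. Then the private output is $s$-sparse and within $(1+\lambda)r$ with probability at least $1-17\zeta-2\eta$. Here $b=s\log(30d/(\lambda s))$.
2. **Support selection.** Suppose the output is $\mathrm{supp}(\boldsymbol\theta^*)$ with probability at least $1-\zeta$. Then so is the private output, with probability at least $1-17\zeta-2\eta$. Here $b=1$.
3. **Scalar functionals.** Suppose the output is within $r$ of a real function of $(\boldsymbol\theta^*,\boldsymbol\Sigma,\nu)$ with probability at least $1-\zeta$. Then the private output is within $(1+\lambda)r$ with probability at least $1-17\zeta-2\eta$. Here $b=\log(5/\lambda)$.
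4. **Testing.** Suppose the output is one bit. Then the private test has the same power function up to $2\eta$. Here $b=1$.

**Remark 5.11.** When the sparse eigenvalues are bounded above and below, non-private error $\alpha\nu$ with $\alpha\le1$ is attained with $m=O(s\log d/\alpha^2)$ [Raskutti *et al.*, 2011]. Part 1 then recovers the known private order $\widetilde O(s\log d/\alpha^2+s\log d/(\alpha\epsilon))$. In parts 2 to 4, for fixed $\lambda$, the extra cost is $\widetilde O(\min\{\epsilon^{-2},\sqrt m/\epsilon\})$. It is $o(m)$ once $\epsilon\sqrt m$ dominates the logarithmic factors. Sharp sample-size thresholds are then preserved, including their constants.

#### Sparse Logistic Regression

Let $y$ be uniform on $\{0,1\}$ and let $\mathbf x\mid y\sim N((2y-1)\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$. By Bayes' rule, $y\mid\mathbf x$ is logistic with parameter $\boldsymbol\theta^*=2\boldsymbol\Sigma^{-1}\boldsymbol\mu$.

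**Corollary 5.12.** Theorem 5.5 holds for every family of such models. All four parts of Corollary 5.10 also hold, with $20\eta$ in place of $2\eta$ and the sample size of Proposition 5.8.

## 6 Conclusions

For Gaussian problems with finite answer sets, small $\delta$ and $n\ge\epsilon^{-2}$, mutual information determines the private sample complexity up to logarithmic factors. For centered data, the conversion adds samples and approximately preserves the whole output law. It remains open which non-Gaussian families share this property, and when the conversion can be made efficient.

## A Two Lemmas on Random Rotations

For a probability density $f$ with respect to the standard Gaussian measure on a space of matrices, write

$$\mathrm{Ent}(f)=\mathbb E f\log f,\qquad \mathcal I(f)=\mathbb E\,\|\nabla f\|_F^2/f.$$

Let $T_sf(\mathbf V)=\mathbb Ef(e^{-s}\mathbf V+\sqrt{1-e^{-2s}}\,\mathbf G)$ be the Ornstein–Uhlenbeck semigroup. We use de Bruijn's identity [Bakry *et al.*, 2014, Chapter 5]: for a density $g$ bounded above and away from zero,

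$$\mathrm{Ent}(g)=\int_0^\infty\mathcal I(T_sg)\,ds. \tag{A.1}$$

**Lemma A.1.** Let $1\le k\le\ell$ and $p\ge1$ be any integers, and let $f\le e^L$ be a density on $\mathbb R^{k\times p}$. Define a density on $\mathbb R^{\ell\times p}$ by $\bar f(\mathbf V)=\mathbb E_{\mathbf R\sim\mathrm{St}(k,\ell)}f(\mathbf R\mathbf V)$. Then

$$\mathrm{Ent}(\bar f)\le\frac{20L(k+L)}{\ell}.$$

*Proof.* **Step 1: a moment bound.** Fix a unit vector $\mathbf w\in\mathbb R^\ell$. The product of $\|\mathbf R\mathbf w\|_2^2$ with an independent $\chi^2_\ell$ variable is distributed as $\chi^2_k$. Jensen's inequality gives

$$\mathbb E\exp(\ell\|\mathbf R\mathbf w\|_2^2/4)\le\mathbb E\exp(\chi_k^2/4)=2^{k/2}.$$

Let $\varpi$ be any law with density at most $2e^L$ with respect to $\mathrm{St}(k,\ell)$. By Jensen's inequality again,

$$\mathbb E_\varpi\|\mathbf R\mathbf w\|_2^2\le\frac4\ell\log\big(2e^L2^{k/2}\big)\le\vartheta:=\frac{5(k+L)}\ell .$$

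Summing over columns, for every $\mathbf H\in\mathbb R^{\ell\times p}$,

$$\mathbb E_\varpi\|\mathbf R\mathbf H\|_F^2\le\vartheta\|\mathbf H\|_F^2. \tag{A.2}$$

**Step 2: Fisher information contracts.** Let $g$ be a smooth density with $1/2\le g\le e^L$ and bounded gradient. Fix $\mathbf V$ and a matrix $\mathbf H$ with $\|\mathbf H\|_F=1$. By Cauchy–Schwarz,

$$\langle\mathbf H,\nabla\bar g(\mathbf V)\rangle^2=\big(\mathbb E_{\mathbf R}\langle\mathbf R\mathbf H,\nabla g(\mathbf R\mathbf V)\rangle\big)^2\le\mathbb E_{\mathbf R}\big[g(\mathbf R\mathbf V)\|\mathbf R\mathbf H\|_F^2\big]\ \mathbb E_{\mathbf R}\frac{\|\nabla g(\mathbf R\mathbf V)\|_F^2}{g(\mathbf R\mathbf V)}.$$

The function $\mathbf R\mapsto g(\mathbf R\mathbf V)/\bar g(\mathbf V)$ is a density bounded by $2e^L$. By (A.2), the first factor is at most $\vartheta\,\bar g(\mathbf V)$. Maximize over $\mathbf H$, divide by $\bar g(\mathbf V)$, and integrate over $\mathbf V$. Since $\mathbf R\mathbf V$ is standard Gaussian, this gives $\mathcal I(\bar g)\le\vartheta\,\mathcal I(g)$.

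**Step 3: integration.** Take $g=(1+f)/2$. Step 2 applies to $T_sg$ for every $s>0$. Also $T_s\bar g=\overline{T_sg}$, because $\mathbf R\mathbf G$ is standard Gaussian. By (A.1) and convexity,

$$\mathrm{Ent}(\bar g)\le\vartheta\,\mathrm{Ent}(g)\le\vartheta\,\mathrm{Ent}(f)/2\le\vartheta L/2 .$$

To return to $\bar f$, let

$$\phi(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-r}{1+rx}\,dr.$$

For $x\ge0$ the integral gives $\phi(x)\le4\phi(x/2)$. For $-1\le x\le0$ it gives $\phi(x)\le x^2\le8\phi(x/2)$. Since $\bar g-1=(\bar f-1)/2$,

$$\mathrm{Ent}(\bar f)=\mathbb E\phi(\bar f-1)\le8\,\mathrm{Ent}(\bar g)\le4\vartheta L.\qquad∎$$

**Lemma A.2.** Let $k,\Lambda$ be as in (4.1), and let $t<u$ be admissible. Let $\mathcal B$ be a measurable set of $t$-dimensional subspaces of $\mathbb R^u$ with $\sigma(\mathcal B)\le1/4$. Let $\mathcal W$ be the set of $k$-dimensional subspaces $W$ for which a uniform $t$-dimensional subspace of $W^\perp$ lies in $\mathcal B$ with probability at least $1/2$. Then $\sigma(\mathcal W)<e^{-\Lambda}$.

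*Proof.* Suppose not. Draw $W$ uniformly from $\mathcal W$, so that its density $\psi$ is at most $e^\Lambda$. Then draw a uniform $t$-dimensional subspace $E\subseteq W^\perp$. We have $\mathbb P[E\in\mathcal B]\ge1/2$, so Pinsker's inequality gives $\mathrm{KL}(E\|\sigma)\ge1/8$. We show that $\mathrm{KL}(E\|\sigma)\le1/10$.

Put $u_1=\max\{t,\lceil u/2\rceil\}$ and $\ell=u-u_1$. Admissibility gives $\ell\ge k$.

Draw $\mathbf V\in\mathbb R^{\ell\times u}$ as follows. Its first $k$ rows have Gaussian density $f=\psi(\text{row span})$, and its other rows are independent standard Gaussians. The first $k$ rows span a copy of $W$. Given them, the orthogonal complement $E_1$ of the row span of $\mathbf V$ is a uniform $u_1$-dimensional subspace of $W^\perp$.

Multiplying $\mathbf V$ on the left by an independent Haar orthogonal matrix leaves $E_1$ unchanged and turns the density of $\mathbf V$ into $\bar f$. For a standard Gaussian matrix, $E_1$ would have law $\sigma$. Data processing, Lemma A.1 and $k\le\Lambda$ therefore give

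$$\mathrm{KL}(E_1\|\sigma)\le40\Lambda^2/\ell .$$

Let $\psi_1$ be the density of $E_1$. Draw $\mathbf V'\in\mathbb R^{u_1\times u}$ with Gaussian density $\psi_1(\text{row span})$. Its first $t$ rows span a uniform $t$-dimensional subspace of its row span, which is a copy of $E$.

Let $D_i$ be the divergence of the first $i$ rows of $\mathbf V'$ from the standard Gaussian law. By the chain rule, $D_i-D_{i-1}$ is the expected conditional divergence of row $i$ given the earlier rows. The rows are exchangeable, and further conditioning cannot decrease expected divergence. So these increments are nondecreasing, and

$$\mathrm{KL}(E\|\sigma)\le D_t\le\frac t{u_1}D_{u_1}=\frac t{u_1}\mathrm{KL}(E_1\|\sigma)\le\frac{40\Lambda^2t}{u_1\ell}.$$

If $u_1=t$, then $u_1\ell\ge u(u-t)/2$. Otherwise $u_1\ell=\lfloor u^2/4\rfloor\ge u(u-t)/5$. By (4.2), the last display is at most $200\Lambda^2/q=1/10$. ∎

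## B Proofs for the Generic Model

### Proof of Theorem 5.1

Condition on $j$ and $\omega$, which are independent of the data. Let two datasets differ in row $i$, and use primes for the second one. If $i>u$ the outputs have the same law, so assume $i\le u$.

We have $v(J)=v'(J)$ whenever $i\in J$. If $D<k$, then $J_0\cup\{i\}$ is feasible in Step 4 for the second dataset. Also $D'\le k$ always. By symmetry, $|D-D'|\le1$.

If $D,D'\le2h$, some set $J$ of size $k=4h+1$ contains $J_0\cup J_0'\cup\{i\}$. Hence $\widehat o=v(J)=v'(J)=\widehat o'$. A dataset with $D>2h$ never releases its candidate. In all cases, the two outputs are obtained by applying one common function to $\tau-D$ and $\tau-D'$.

The laws of these two integers have ratio at most $e^\epsilon$ on their common support. Each has mass at most $e^{-\epsilon h}\le\delta$ outside it. ∎

### Proof of Theorem 5.2

Both choices of levels satisfy (4.2). Fix $P=P_{\boldsymbol\Gamma}$. For $m\le t<u$ define

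$$\Delta(t,u)=\mathbb E\,\mathrm{TV}\big(a_t(\cdot\mid\mathbf R\mathbf Z),\,a_u(\cdot\mid\mathbf Z)\big),\qquad\mathbf Z\sim P^u,\quad\mathbf R\sim\mathrm{St}(t,u).$$

**Step 1: consecutive levels are close on average.** Take $\widetilde Q$ and $\pi$ from Definition 3.1. Let $\widetilde a$ be the density of $\widetilde Q$ with respect to $P^m$ times counting measure. Define $\widetilde a_t$ from it as in Definition 3.2.

Each $\widetilde a_t$ is a joint probability density with respect to $P^t$ times counting measure, and (3.1) holds for these densities. By convexity, the joint laws given by $\widetilde a_t$ and $a_t$ are within $\zeta$ in total variation, and

$$F_t:=\mathbb E_{P^t}\sum_o\widetilde a_t\log(\widetilde a_t/\pi)\in[0,b].$$

View $\widetilde a_t(o\mid\mathbf R\mathbf Z)$ and $\widetilde a_u(o\mid\mathbf Z)$ as densities on triples $(\mathbf Z,\mathbf R,o)$. By (3.1), the divergence of the first from the second is $F_t-F_u$. Pinsker's inequality and the triangle inequality give

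$$\Delta(t,u)\le2\zeta+\sqrt{(F_t-F_u)/2}.$$

By telescoping and concavity,

$$\frac1B\sum_{j=1}^B\Delta(t_{j-1},t_j)\le2\zeta+\sqrt{\frac b{2B}}\le2\zeta+\frac\eta8. \tag{B.1}$$

**Step 2: all deletions give the same answer.** Fix $j$. Generate the retained data as $\mathbf Z=\mathbf U\mathbf Z_0$, where $\mathbf Z_0\sim P^u$ and $\mathbf U$ is an independent Haar orthogonal matrix. Let

$$o^*=c_\omega(a_u(\cdot\mid\mathbf Z_0)).$$

By Lemma 3.3, $o^*$ has exactly the output law of $\mathcal A$ on $P^m$.

For a $t$-dimensional subspace $E\subseteq\mathbb R^u$, let the rows of $\mathbf R_E$ be an orthonormal basis of $E$. The value $f(\mathbf R_E\mathbf Z_0)$ does not depend on the basis. Put

$$\mathcal B=\{E:f(\mathbf R_E\mathbf Z_0)\ne o^*\}.$$

Lemma 3.3 gives $\mathbb E\,\sigma(\mathcal B)\le2\Delta(t,u)$. By Markov's inequality, $\sigma(\mathcal B)\le1/4$ except with probability $8\Delta(t,u)$.

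Condition on $(\mathbf Z_0,\omega)$ with $\sigma(\mathcal B)\le1/4$, and take $\mathcal W$ from Lemma A.2. Let $W_J$ be the span of the rows of $\mathbf U$ indexed by $J$. In Step 3 of the algorithm, $\mathbf R\mathbf Z_{-J}=\mathbf R\mathbf U_{-J}\mathbf Z_0$. The row span of $\mathbf R\mathbf U_{-J}$ is a uniform $t$-dimensional subspace of $W_J^\perp$. Therefore $v(J)=o^*$ unless $W_J\in\mathcal W$.

Each $W_J$ has law $\sigma$. By a union bound, some $J$ has $v(J)\ne o^*$ with probability at most $n^ke^{-\Lambda}\le\eta$. Otherwise $D=0$ and the output is $o^*$.

Average over $j$ and apply (B.1). The output differs from $o^*$ with probability at most $8(2\zeta+\eta/8)+\eta=16\zeta+2\eta$. ∎

### Proof of Theorem 5.4

Let $p_i(o)$ be the probability of output $o$ given the first $i$ records, with the others drawn from $P$. Averaging the privacy inequalities gives, for all values of those records,

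$$\sum_o(p_i-e^\epsilon p_{i-1})_+\le\delta,\qquad\sum_o(e^{-\epsilon}p_{i-1}-p_i)_+\le\delta. \tag{B.2}$$

The joint law $Q$ can be generated by drawing $o\sim p_0$ and then drawing each $\mathbf z_i$ with $P$-density $r_i=p_i/p_{i-1}$. Set $r_i=1$ where $p_{i-1}=0$. Let $c_i$ be $r_i$ clipped to $[e^{-\epsilon},e^\epsilon]$, and let $\widetilde r_i=c_i/\int c_i\,dP$. Define $\widetilde Q$ by the same procedure with $\widetilde r_i$ in place of $r_i$.

We have $\frac12\int|r_i-\widetilde r_i|\,dP\le\int|r_i-c_i|\,dP$. By (B.2), the $Q$-expectation of the right side is at most $2\delta$. Coupling the two procedures step by step gives $\mathrm{TV}(Q,\widetilde Q)\le2n\delta$.

The function $\log\widetilde r_i$ ranges over an interval of length at most $2\epsilon$. Hoeffding's lemma under $\widetilde r_iP$ gives

$$1=\mathbb E\,e^{-\log\widetilde r_i}\le\exp\big(-\mathrm{KL}(\widetilde r_iP\|P)+\epsilon^2/2\big).$$

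By the chain rule, $\mathrm{KL}(\widetilde Q\|P^n\otimes p_0)\le n\epsilon^2/2$. This proves the first claim.

For the second, let $a$ and $\widetilde a$ be the densities of $Q$ and $\widetilde Q$ with respect to $P^n$ times counting measure. Write $a=a'+a''$ with $a'=\min\{a,\widetilde a\}$. Then $a''\le1$, and $a''$ has mass at most $2n\delta$.

The mutual information is at most $\mathrm{KL}(Q\|P^n\otimes\pi)$ for any $\pi$. Take $\pi=(p_0+1/|\mathcal O|)/2$. The log-sum inequality bounds this divergence by

$$\log2+\int a'\log\frac{a'}{p_0}+\int a''\log(|\mathcal O|a'').$$

The first integral is at most $\int\widetilde a\log_+(\widetilde a/p_0)\le n\epsilon^2/2+1/e$. The second is at most $2n\delta\log|\mathcal O|$. ∎

### Proof of Theorem 5.5

For the upper bound, assume $N<\infty$. Choose a $\gamma$-accurate estimator with information at most $b$ under every member of the family and $m+(b+1)/\epsilon^2\le2N$.

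By (4.1), $\Lambda\le C\epsilon^{-1}\log(1/\delta)\log(n/\eta)$. So $n\ge m+Bq$ holds whenever

$$n\ge CN\eta^{-2}\log^2(1/\delta)\log^2(n/\eta).$$

The stated sample size satisfies this after enlarging its constant. Apply Theorems 5.1 and 5.2 with $\zeta=0$, and replace $\bot$ by a fixed answer.

For the lower bound, take a $\gamma$-accurate private algorithm on $n$ samples. By Theorem 5.4, its information is at most $\frac52n\epsilon^2+2$. Hence $N\le\frac72n+3\epsilon^{-2}$. ∎

### Proof of Theorem 5.7

For the analysis only, let $\widetilde a$ be the estimator that replaces every answer outside the list by a fixed member of the list. Let $\pi$ be its output law. Its joint law is within $\zeta$ of that of $\mathcal A$, and its information is at most $b$. Theorem 5.2 gives the first bound in (5.1).

For the second bound, we first reduce the leakage by averaging. For $\pi(o)>0$ put $L_o=\log(1/\pi(o))$. The function $f_o(\mathbf V)=\widetilde a(o\mid\mathbf V\boldsymbol\Gamma^{1/2})/\pi(o)$ is a Gaussian density on $\mathbb R^{m\times p}$ bounded by $e^{L_o}$.

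For $m'\ge m$, Lemma A.1 shows that the mutual information of $\widetilde a_{m'}$ is

$$\sum_o\pi(o)\,\mathrm{Ent}(\bar f_o)\le\frac{20}{m'}\,\mathbb E_\pi[L_o(m+L_o)].$$

Here $\mathbb E_\pi L_o\le b$. Also $\pi(L_o>b+x)\le e^{-x}$ for $x\ge0$, so $\mathbb E_\pi L_o^2\le b^2+2b+2\le5b^2$. Thus $a_{m'}$, which has the same output law as $\mathcal A$, is $(100b(m+b)/m',\,\zeta)$-leaking.

Let $M=\lceil3200b(m+b)/\eta^2\rceil$, so that $M\ge m$. Theorem 5.2 applies to $a_{m'}$ with $B\le\lceil M/m'\rceil$.

- If $q\ge M$, take $m'=M$. Then $B=1$, and $M+\sqrt{qM}\le2\sqrt{qM}$ samples suffice.
- If $q<M$, take $m'=m+\lceil\sqrt{qM}\rceil$. Then $m'+Bq\le m+4\sqrt{qM}$ samples suffice.

Finally, $\sqrt{qM}\le C\Lambda\sqrt{b(m+b)}/\eta$. None of these choices depends on $\boldsymbol\Gamma$ or on the list. ∎

### Proof of Proposition 5.8

Let $P^+$ be the law of $(g,\,g\boldsymbol\mu+\boldsymbol\xi)$, where $g\sim N(0,1)$ and $\boldsymbol\xi\sim P_{\boldsymbol\Gamma}$ are independent. This is a centered Gaussian. We convert samples in both directions.

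**Lifting the estimator.** Take $m'=2m+\lceil11\log(1/\eta)\rceil$ rows $(\mathbf g,\mathbf W)$ from $P^+$. By the Chernoff bound, the event $\mathcal E=\{\|\mathbf g\|_2^2\ge m\}$ has probability at least $1-e^{-m'/11}\ge1-\eta$.

On $\mathcal E$, choose an $m\times m'$ matrix $\mathbf R$ with orthonormal rows, depending only on $\mathbf g$, such that $\mathbf R\mathbf g=\mathbf 1_m$. This is possible because $m'>m$. Given $\mathbf g$, the rows of $\mathbf R\mathbf W$ are independent $N(\boldsymbol\mu,\boldsymbol\Gamma)$.

Let $\mathcal A^+$ return $\mathcal A(\mathbf R\mathbf W)$ on $\mathcal E$, and a fixed answer otherwise. Its output law is within $\eta$ of that of $\mathcal A$, so a list for $\mathcal A$ fails for $\mathcal A^+$ with probability at most $\zeta+\eta$. If $\mathcal A$ is $(b,\zeta)$-leaking with witness density $\widetilde a$, the density $\mathbf 1_{\mathcal E}\,\widetilde a(o\mid\mathbf R\mathbf W)/\mathbb P(\mathcal E)$ shows that $\mathcal A^+$ is $(b+1,\zeta+\eta)$-leaking.

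**Lifting the data.** Draw independent standard Gaussians $g_1,\dots,g_n$, without looking at the data. Assign to each $i$ a disjoint block of $\lfloor g_i^2\rfloor+2$ records. Combine that block using a unit weight vector whose entries sum to $g_i$, and append $g_i$. The resulting rows are independent with law $P^+$.

More than $4n$ records are needed with probability at most $\mathbb P[\chi_n^2>2n]\le e^{-n/8}\le\eta$. In that case output $\bot$. Otherwise run the private version of $\mathcal A^+$ on the new rows.

Each record affects at most one new row, so privacy is preserved. The total error is at most $16(\zeta+\eta)+2\eta+\eta+\eta=16\zeta+20\eta$. Theorem 5.5 follows as before, using tolerance $\eta/10$. ∎

## C Proofs for the Examples

### Proof of Corollary 5.10

In each case we give a list and apply Theorem 5.7, replacing $\bot$ by a fixed answer.

1. Round each coordinate toward zero to a multiple of $\lambda r/\sqrt s$. This preserves sparsity and moves the estimate by at most $\lambda r$. The list consists of the $s$-sparse grid points within $(1+\lambda)r$ of $\boldsymbol\theta^*$. For a fixed support of size $s$, the grid cubes centered at these points lie in an $s$-dimensional ball of radius $5r/2$. Comparing volumes, there are at most $(2.5\sqrt{2\pi e}/\lambda)^s\le(11/\lambda)^s$ of them. There are at most $(ed/s)^s$ supports.
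2. The list is $\{\mathrm{supp}(\boldsymbol\theta^*)\}$.
3. Round to a multiple of $\lambda r$. At most $5/\lambda$ such multiples lie within $(1+\lambda)r$ of the target.
4. The list is $\{0,1\}$, with $\zeta=0$.

In the first three cases, add the original failure probability $\zeta$ to the distance $16\zeta+2\eta$. ∎

### Proof of Corollary 5.12

The vector $\mathbf w=(2y-1)\mathbf x$ has law $N(\boldsymbol\mu,\boldsymbol\Sigma)$ and is independent of $y$. Any procedure on labeled data can therefore be run on the $\mathbf w_i$ by drawing fresh labels. This preserves its output law and does not increase its information. The map $(\mathbf x,y)\mapsto\mathbf w$ acts on each record separately, so it preserves privacy. Proposition 5.8, with the lists above, gives the upper bounds. Theorem 5.4 gives the lower bound. ∎
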